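\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}

\title{A Short Proof of the Structural Decomposition\\ for Quantum Two-level Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-level quantum system driven by one input field has a bilinear input-output model in the Heisenberg picture. Zhang and Petersen classified these models by their controllability and observability matrices, and showed that a rotation of the system variables separates the corresponding subsystems. We give a short, self-contained proof of this structural decomposition, valid for every Hamiltonian and every non-zero traceless coupling operator. The proof rests on one observation: if the unobservable subspace is non-zero, then either it or its orthogonal complement is a line, and the Hamiltonian vector lies on that line. Any rotation whose third column spans the line performs the decomposition. Real and complex couplings are handled together, with no eigenvector test and no singular value decomposition. A two-level atom under homodyne feedback serves as an illustration.
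\end{abstract}

\section{Introduction}\label{sec:intro}

A basic question about an open quantum system is which of its variables are driven by the input fields and which are visible in the output fields. For linear quantum systems, controllability and observability answer this question \cite{NY14}, \cite{GZ15}. The resulting Kalman decomposition \cite{ZGPG18} displays decoherence-free subsystems, quantum non-demolition (QND) variables and back-action evading measurements. A two-level system is not linear, but it has a bilinear model with constant matrices \cite{DMP12}. Zhang and Petersen \cite{ZP20} obtained a structural decomposition of this model, first for real coupling vectors \cite[Theorem 4.1]{ZP20} and then for complex ones \cite[Theorem 5.1]{ZP20}. They also showed that the orthogonal transformation involved must be a rotation \cite[Theorem 4.2]{ZP20}. Their proof determines the relevant subspaces in ten lemmas, each for a particular configuration of the parameters. It then constructs the transformation case by case from singular value decompositions.

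More recently, Gu, Zhang and Petersen \cite{GZP26} studied systems with any finite number of levels. Their decomposition theorem \cite[Theorem 2]{GZP26} splits off a given subspace that is annihilated by both the input and the output matrices. For a two-level system with non-zero coupling such a subspace is zero, by Eq.~\eqref{eq:BC} below, so that theorem does not yield the classification in \cite{ZP20}. We know of no earlier proof of the classification other than the original one.

The aim of this paper is to prove the three theorems of \cite{ZP20} by a much shorter argument. Instead of fixing a configuration of the parameters and computing its subspaces, we suppose that controllability or observability fails and ask what this forces. Either failure produces a line that is invariant under the skew-symmetric matrix of the Hamiltonian, and such a line must contain the Hamiltonian vector. Taking the line as the third coordinate axis gives all of the block forms. The proof of the decomposition consists of Lemmas \ref{lem:ctrb} and \ref{lem:obsv} and the verification following Theorem \ref{thm:main}. It uses only the cross product and the Cayley--Hamilton theorem.

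Several ingredients are known. The idea that the dissipative part of the drift can be discarded when finding these subspaces is taken from the linear theory; see \cite[Propositions 2.3--2.4]{GZ15} and the proof of \cite[Theorem 3.1]{ZGPG18}. The two expressions for the drift matrix that permit this here both occur in \cite{DMP12}. The last step of Lemma \ref{lem:ctrb} is also the last step in the proof of \cite[Lemma 4.2]{ZP20}. Our contribution is the invariant-line argument of Lemma \ref{lem:obsv} and the uniform proof that results from it.

Section \ref{sec:pre} recalls some facts about the cross product, and Section \ref{sec:model} describes the model. The decomposition is proved in Section \ref{sec:general} and specialized to proportional coupling vectors in Section \ref{sec:special}. Section \ref{sec:example} contains an example and Section \ref{sec:con} a brief conclusion. Appendix A matches each case stated in \cite{ZP20} with its counterpart here.

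\medskip
\noindent{\it Notation.} We write $\imath=\sqrt{-1}$, $|\cdot|$ for the Euclidean norm, $e_1,e_2,e_3$ for the standard basis of $\R^3$, and $\SO$ for the group of rotation matrices. For a non-zero $v\in\R^3$, $\R v$ is the line spanned by $v$ and $v^\perp$ is the plane orthogonal to it. The relation $\beta\parallel v$ means $\beta\in\R v$, so it includes $\beta=0$. In such geometric statements, and in cross products, a row vector is identified with its transpose.

\section{Skew-symmetric matrices and the cross product}\label{sec:pre}

For a real row or column vector $\beta$ with entries $\beta_1,\beta_2,\beta_3$, let
\[
\Theta(\beta)\triangleq
\begin{bmatrix}0&\beta_3&-\beta_2\\-\beta_3&0&\beta_1\\ \beta_2&-\beta_1&0\end{bmatrix},
\qquad\text{so that}\qquad \Theta(\beta)x=x\times\beta .
\]
Since $v\times\beta$ is orthogonal to $v$, for every $v\neq0$ we have
\begin{equation}\label{eq:line}
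\Theta(\beta)v\in\R v
\iff \Theta(\beta)v=0
\iff \beta\parallel v .
\end{equation}
For a row vector $\beta$, the usual expansion of $(\beta\times x)\times\beta$ reads
\begin{equation}\label{eq:square}
\Theta(\beta)\Theta(\beta)^\top=|\beta|^2I-\beta^\top\beta .
\end{equation}

\section{The input-output model}\label{sec:model}

Let $X=[\sigma_1\ \sigma_2\ \sigma_3]^\top$ be the vector of Pauli operators. Its commutation relations are $[X,X^\top]=2\imath\Theta(X)$, where $[X,X^\top]$ is the matrix with entries $[\sigma_j,\sigma_k]$. The Hamiltonian and the coupling operator are
\[
H=\alpha X,\qquad L=\Gamma X,\qquad \Gamma=\tfrac12(c_1+\imath c_2),
\]
where $\alpha,c_1,c_2$ are real row vectors. \emph{Throughout the paper we assume that $\Gamma\neq0$.} With input quadratures $W_1,W_2$ and output quadratures $Y_1,Y_2$, the model of \cite{DMP12}, \cite{ZP20} is
\begin{subequations}\label{eq:sys}
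\begin{align}
dX&=A_0\,dt+AX\,dt+B_1X\,dW_1+B_2X\,dW_2,\\
dY_j&=c_jX\,dt+dW_j,\qquad j=1,2,
\end{align}
\end{subequations}
and its system matrices are
\begin{gather}
A_0=\Theta(c_2)c_1^\top=c_1\times c_2,\qquad
B=[B_1\ \ B_2]=[\Theta(c_2)\ \ {-\Theta(c_1)}],\qquad
C=\begin{bmatrix}c_1\\c_2\end{bmatrix},\label{eq:mat}\\
A=-2\Theta(\alpha)-\tfrac12BB^\top.\label{eq:AB}
\end{gather}
Put $\kappa\triangleq\frac12(|c_1|^2+|c_2|^2)>0$. Adding Eq.~\eqref{eq:square} for $\beta=c_1$ and $\beta=c_2$ gives
\begin{equation}\label{eq:BC}
BB^\top+C^\top C=2\kappa I .
\end{equation}
Hence $A$ has the second expression
\begin{equation}\label{eq:AC}
A=-2\Theta(\alpha)-\kappa I+\tfrac12C^\top C .
\end{equation}

\begin{definition}[\cite{ZP20}]
Let
\[
\cC\triangleq[B\ \ AB\ \ A^2B],\qquad
\cO\triangleq\begin{bmatrix}C\\CA\\CA^2\end{bmatrix}.
\]
The system \eqref{eq:sys} is called controllable if $\Ker(\cC^\top)=\{0\}$, and observable if $\Ker(\cO)=\{0\}$.
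\end{definition}

The subsystems in the decomposition correspond to the mutually orthogonal subspaces
\begin{align*}
R_{co}&\triangleq\Range(\cC)\cap\Range(\cO^\top),&
R_{c\bar o}&\triangleq\Range(\cC)\cap\Ker(\cO),\\
R_{\bar co}&\triangleq\Ker(\cC^\top)\cap\Range(\cO^\top),&
R_{\bar c\bar o}&\triangleq\Ker(\cC^\top)\cap\Ker(\cO).
\end{align*}
For a real orthogonal matrix $T$, the variables $\tilde X=T^\top X$ obey equations of the form \eqref{eq:sys} with
\[
\tilde A_0=T^\top A_0,\qquad \tilde A=T^\top AT,\qquad
\tilde B=[T^\top B_1T\ \ \ T^\top B_2T],\qquad \tilde C=CT .
\]
Every unit vector $n$ is the third column of a rotation. Indeed, for any unit vector $u\in n^\perp$,
\begin{equation}\label{eq:T}
T=[\,u\ \ \ n\times u\ \ \ n\,]\in\SO .
\end{equation}

\section{The structural decomposition}\label{sec:general}

Call the system \emph{collinear} if $\alpha$, $c_1$ and $c_2$ lie on one line through the origin. Two lemmas lead to the main result, Theorem \ref{thm:main}.

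\begin{lemma}\label{lem:ctrb}
A system that is not collinear is controllable.
\end{lemma}

\noindent\textbf{Proof.} Suppose that $\cC^\top v=0$ with $v\neq0$, so that $B^\top v=0$ and $B^\top A^\top v=0$. By Eq.~\eqref{eq:line}, the first equation says that $c_1,c_2\parallel v$. One of $c_1,c_2$ is non-zero, so $\Ker(B^\top)=\R v$. Eq.~\eqref{eq:AB} and the second equation now give
\[
2\Theta(\alpha)v=A^\top v\in\Ker(B^\top)=\R v .
\]
By Eq.~\eqref{eq:line}, $\alpha\parallel v$ as well, so the system is collinear. $\blacksquare$

\begin{lemma}\label{lem:obsv}
If the system is neither collinear nor observable, then $\Ker(\cO)$ is a line containing $\alpha^\top$. In particular, $C\alpha^\top=0$.
\end{lemma}

\noindent\textbf{Proof.} Let $N=\Ker(\cO)$. Then $C$ vanishes on $N$, and $AN\subset N$ by the Cayley--Hamilton theorem. By Eq.~\eqref{eq:AC}, $\Theta(\alpha)$ therefore leaves $N$ invariant. Being skew-symmetric, it also leaves $N^\perp$ invariant.

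We have $N\neq\{0\}$ by assumption, and $N\neq\R^3$ because $C\neq0$. So one of $N$ and $N^\perp$ is a line, and by Eq.~\eqref{eq:line} this line contains $\alpha^\top$. It cannot be $N^\perp$, because $N^\perp$ contains $c_1^\top$ and $c_2^\top$ and the system is not collinear. Hence it is $N$. $\blacksquare$

\medskip
In the block matrices below, the three coordinates are partitioned as $2+1$.

\begin{theorem}\label{thm:main}
Let $\Gamma\neq0$. Exactly one of the following cases occurs.
\begin{description}
\item[(i)] The system is not collinear and $C\alpha^\top\neq0$. Then it is controllable and observable, that is, $R_{co}=\R^3$.

\item[(ii)] The system is not collinear and $C\alpha^\top=0$. Then there is a unit vector $n$ with $\alpha\parallel n$ and $Cn=0$. We have $R_{co}=n^\perp$ and $R_{c\bar o}=\R n$, and every $T\in\SO$ with third column $n$ gives
\begin{equation}\label{eq:form2}
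\tilde A=\begin{bmatrix}A_{co}&0\\0&-\kappa\end{bmatrix},\qquad
\tilde A_0=\begin{bmatrix}0\\A_{0,c\bar o}\end{bmatrix},\qquad
\tilde C=\begin{bmatrix}\tilde c_{11}&0\\ \tilde c_{21}&0\end{bmatrix}.
\end{equation}

\item[(iii)] The system is collinear, say $\alpha,c_1,c_2\parallel n$ with $|n|=1$. Then $R_{c\bar o}=n^\perp$ and $R_{\bar co}=\R n$, and every $T\in\SO$ with third column $n$ gives
\begin{equation}\label{eq:form3}
\tilde A=\begin{bmatrix}A_{c\bar o}&0\\0&0\end{bmatrix},\qquad
\tilde A_0=0,\qquad
e_3^\top\tilde B=0,\qquad
\tilde C=\begin{bmatrix}0&\tilde c_{12}\\0&\tilde c_{22}\end{bmatrix}.
\end{equation}
\end{description}
\end{theorem}

\noindent\textbf{Proof.} (i) This is immediate from Lemmas \ref{lem:ctrb} and \ref{lem:obsv}.

(ii) Take $n=\alpha^\top/|\alpha|$ if $\alpha\neq0$, and otherwise any unit vector in the kernel of the $2\times3$ matrix $C$. Since $\Theta(\alpha)n=0$ and $Cn=0$, Eq.~\eqref{eq:AC} gives
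\[
An=A^\top n=-\kappa n .
\]
As $Te_3=n$, this is the stated form of $\tilde A$, and $Cn=0$ is the stated form of $\tilde C$. Both $c_1$ and $c_2$ are orthogonal to $n$, so $A_0=c_1\times c_2\parallel n$, which gives $\tilde A_0$. Next, $CA^kn=(-\kappa)^kCn=0$ for all $k$, so $\Ker(\cO)=\R n$ by Lemma \ref{lem:obsv}. Finally, $\Range(\cC)=\R^3$ by Lemma \ref{lem:ctrb}.

(iii) Since $\Theta(\alpha)n=0$ and $B^\top n=0$, Eq.~\eqref{eq:AB} gives
\[
An=A^\top n=0 .
\]
Moreover $A_0=c_1\times c_2=0$, $\Ker(B^\top)=\R n$ and $\Ker(C)=n^\perp$. These facts give Eq.~\eqref{eq:form3}. The rows of $C$ are multiples of $n^\top$, so $CA=0$ and $\Ker(\cO)=\Ker(C)=n^\perp$. Finally, $n\in\Ker(\cC^\top)\subset\Ker(B^\top)$, so $\Ker(\cC^\top)=\R n$. $\blacksquare$

\medskip
It remains to see that rotations are exactly the orthogonal transformations that preserve the commutation relations.

\begin{theorem}\label{thm:rot}
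Let $T$ be real orthogonal and $\tilde X=T^\top X$. Then $[\tilde X,\tilde X^\top]=2\imath\Theta(\tilde X)$ if and only if $T\in\SO$.
\end{theorem}

\noindent\textbf{Proof.} For real columns $x,y,\beta$ we have $y^\top\Theta(\beta)x=\det[\,y\ \ x\ \ \beta\,]$. Since $[\,Ty\ \ Tx\ \ \beta\,]=T[\,y\ \ x\ \ T^\top\beta\,]$, taking determinants gives the familiar rule
\begin{equation}\label{eq:cov}
T^\top\Theta(\beta)T=\det(T)\,\Theta(T^\top\beta).
\end{equation}
This identity is linear in $\beta$, so it also holds with $X$ in place of $\beta$. Thus
\[
[\tilde X,\tilde X^\top]=2\imath\,T^\top\Theta(X)T=2\imath\det(T)\,\Theta(\tilde X),
\]
and the claim follows because $\Theta(\tilde X)\neq0$. $\blacksquare$

\begin{remark}\label{rem:main}
Three comments are in order.
\begin{enumerate}
\item By Eq.~\eqref{eq:cov}, a rotation $T$ simply replaces $\alpha,c_1,c_2$ in Eqs.~\eqref{eq:mat}--\eqref{eq:AC} by $\alpha T,c_1T,c_2T$. This makes all of the blocks explicit. For example, in Case (iii),
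\[
A_{c\bar o}=\begin{bmatrix}-\kappa&-2\alpha n\\2\alpha n&-\kappa\end{bmatrix}.
\]
\item In Case (iii), Eq.~\eqref{eq:form3} gives $d\tilde\sigma_3=0$ for $\tilde\sigma_3=n^\top X$. This is the QND variable found in \cite{ZP20}.
\item The proof of Theorem \ref{thm:main} never asks whether $c_1$ and $c_2$ are linearly independent, or whether one of them vanishes. For this reason it replaces Lemmas 4.1--4.5 and 5.1--5.5 and both appendices of \cite{ZP20} at once, including the cases whose proofs are omitted there.
\end{enumerate}
\end{remark}

\section{A special case: $c_2$ is a multiple of $c_1$}\label{sec:special}

When $c_2=\mu c_1$, the statements in \cite{ZP20} also record the resulting proportionality in $\tilde B$ and $\tilde C$. Real coupling is the case $\mu=0$.

\begin{corollary}\label{cor:special}
Let $c_1\neq0$ and $c_2=\mu c_1$ with $\mu\in\R$. For every $T\in\SO$, with $G\triangleq T^\top\Theta(c_1)T$,
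\begin{equation}\label{eq:prop}
\tilde A_0=0,\qquad \tilde B=[\,\mu G\ \ \ {-G}\,],\qquad
\tilde C=\begin{bmatrix}c_1T\\ \mu c_1T\end{bmatrix}.
\end{equation}
Moreover, the following statements hold.
\begin{description}
\item[(a)] If $c_1$ is not a multiple of $\alpha$ and $\alpha c_1^\top\neq0$, the system is controllable and observable.
\item[(b)] If $\alpha\neq0$ and $\alpha c_1^\top=0$, let $T$ have third column $\alpha^\top/|\alpha|$. Then $\tilde A=\operatorname{diag}(A_{co},-\kappa)$ and $c_1T=[\,\tilde c_{11}\ \ 0\,]$.
\item[(c)] If $\alpha$ is a multiple of $c_1$, let $T$ have third column $c_1^\top/|c_1|$. Then $\tilde A=\operatorname{diag}(A_{c\bar o},0)$, the last row of $G$ is zero, and $c_1T=[\,0\ \ \tilde c_{12}\,]$.
\end{description}
\end{corollary}

\noindent\textbf{Proof.} Substituting $c_2=\mu c_1$ in Eq.~\eqref{eq:mat} gives Eq.~\eqref{eq:prop}. In (a) and (b) the vectors $\alpha$ and $c_1$ are linearly independent, while in (c) the system is collinear. Also, $C\alpha^\top=0$ exactly when $\alpha c_1^\top=0$. So (a), (b) and (c) are Cases (i), (ii) and (iii) of Theorem \ref{thm:main}, respectively. $\blacksquare$

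\section{An example}\label{sec:example}

Consider the two-level atom under homodyne feedback of Wang and Wiseman \cite{WW01}, with unit detection efficiency, decay rate $\gamma>0$, driving amplitude $\alpha_2$ and feedback gain $\lambda$. The closed-loop parameters given in \cite[Section 6]{ZP20}, at homodyne phase zero, are
\[
\alpha=[\,0\ \ \alpha_2\ \ 0\,],\qquad c_1=[\,\sqrt\gamma\ \ 0\ \ 0\,],\qquad
c_2=[\,0\ \ {-s}\ \ 0\,],\qquad s\triangleq\sqrt\gamma+2\lambda .
\]
Here $C\alpha^\top=[\,0\ \ {-s\alpha_2}\,]^\top$, and the system is collinear exactly when $s=\alpha_2=0$.

\medskip
\noindent{\bf Scenario 1.} If $s\alpha_2\neq0$, Case (i) of Theorem \ref{thm:main} applies, and the system is controllable and observable.

\medskip
\noindent{\bf Scenario 2.} If exactly one of $s$ and $\alpha_2$ is zero, Case (ii) applies. For $\alpha_2=0$ we may take $n=e_3$ and $T=I$. For $s=0$, take $n=e_2$ and $u=-e_1$ in Eq.~\eqref{eq:T}. Then $T=[\,-e_1\ \ e_3\ \ e_2\,]$ and
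\[
\tilde A=\begin{bmatrix}0&-2\alpha_2&0\\2\alpha_2&-\gamma/2&0\\0&0&-\gamma/2\end{bmatrix},\qquad
\tilde C=\begin{bmatrix}-\sqrt\gamma&0&0\\0&0&0\end{bmatrix}.
\]
With $\alpha_2=1$ and $\gamma=4$, these agree with the matrices in Scenario 3 of \cite{ZP20}.

\medskip
\noindent{\bf Scenario 3.} If $s=\alpha_2=0$, Case (iii) applies with $n=e_1$. The rotation $T=[\,e_2\ \ e_3\ \ e_1\,]$ gives $\tilde A=\operatorname{diag}(-\gamma/2,-\gamma/2,0)$, and $\tilde\sigma_3=\sigma_1$ is a QND variable.

\section{Conclusion}\label{sec:con}

For a two-level system with one input field and a non-zero traceless coupling operator, the structural decomposition of Zhang and Petersen reduces to the fact that a line invariant under $\Theta(\alpha)$ contains $\alpha$. This line determines both the classification and the rotation. The argument is specific to two levels, since it relies on Eq.~\eqref{eq:BC} and on the space of system variables having dimension three.

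\section*{Appendix A. Correspondence with the statements in \cite{ZP20}}

Theorem 4.1 of \cite{ZP20} assumes $c_1\neq0$ and $c_2=0$, and Theorem 5.1 of \cite{ZP20} assumes that $c_1$ and $c_2$ are both non-zero. The table lists all of their cases. Note that a system with linearly independent $c_1,c_2$ is never collinear.

\begin{center}
\small
\begin{tabular}{lll}
\hline
Statement in \cite{ZP20}&Hypothesis&Result in this paper\\
\hline
Theorem 4.1 (i), (ii), (iii)&$c_2=0$&Corollary \ref{cor:special} (a), (b), (c), $\mu=0$\\
Theorem 5.1 (i)&$c_1,c_2$ independent, $C\alpha^\top\neq0$&Theorem \ref{thm:main} (i)\\
Theorem 5.1 (ii)&$c_1,c_2$ independent, $C\alpha^\top=0$&Theorem \ref{thm:main} (ii)\\
Theorem 5.1 (iii)(a), (b), (c)&$c_2=\mu c_1$, $\mu\neq0$&Corollary \ref{cor:special} (a), (b), (c)\\
Theorem 4.2&$T$ real orthogonal&Theorem \ref{thm:rot}\\
\hline
\end{tabular}
\end{center}

The blocks called $\tilde B_2$ and $\tilde B_{12}$ in \cite[Theorem 5.1 (iii)]{ZP20} are $G$ and its first two rows. In \cite[Theorem 4.1]{ZP20} they are $-G$ and its first two rows. No special form of $\tilde B$ is asserted in \cite[Theorem 5.1 (ii)]{ZP20}. Wherever $A_{c\bar o}$ is a scalar in \cite{ZP20}, it equals $-\kappa$. Theorem \ref{thm:main} of this paper also includes purely imaginary coupling, $c_1=0\neq c_2$, which is not listed in those statements.

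\begin{thebibliography}{9}

\bibitem{DMP12}
L.~A. Duffaut Espinosa, Z.~Miao, I.~R. Petersen, V.~Ugrinovskii and M.~R. James (2012).
Preservation of commutation relations and physical realizability of open two-level quantum systems.
arXiv:1208.3256.

\bibitem{GZ15}
J.~E. Gough and G.~Zhang (2015).
On realization theory of quantum linear systems.
\emph{Automatica} 59, 139--151. Numbering follows arXiv:1311.1375.

\bibitem{GZP26}
J.~Gu, G.~Zhang and I.~R. Petersen (2026).
On the structure of quantum finite-level systems: decoherence-free subsystems, quantum nondemolition variables, and back-action-evading measurements.
arXiv:2610.30616.

\bibitem{WW01}
J.~Wang and H.~M. Wiseman (2001).
Feedback-stabilization of an arbitrary pure state of a two-level atom.
\emph{Physical Review A} 64(6), 063810.

\bibitem{NY14}
N.~Yamamoto (2014).
Decoherence-free linear quantum subsystems.
\emph{IEEE Transactions on Automatic Control} 59(7). arXiv:1210.2632.

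\bibitem{ZGPG18}
G.~Zhang, S.~Grivopoulos, I.~R. Petersen and J.~E. Gough (2018).
The Kalman decomposition for linear quantum systems.
\emph{IEEE Transactions on Automatic Control} 63(2). Numbering follows arXiv:1606.05719.

\bibitem{ZP20}
G.~Zhang and I.~R. Petersen (2020).
Structural decomposition for quantum two-level systems.
\emph{Automatica} 113, 108751. Numbering follows arXiv:1909.03594.

\end{thebibliography}

\end{document}
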